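# A Short Proof of the Exact Equations for the Response to Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mühlenbein (1997) gave two exact equations for the response to proportionate selection of an infinite haploid population in linkage equilibrium, without mutation. One holds for every Mendelian recombination scheme. The other holds for the univariate marginal distribution algorithm (UMDA), and was obtained for binary genes from a multivariate Taylor expansion. We derive both directly from the definition of the average excess of an allele. For UMDA the ratio of new to old genotype frequencies is a product with one factor per locus, and multiplying out this product gives the response equation. The argument uses neither Taylor's theorem nor the gradient of the average fitness, and it is valid for any finite number of alleles. Under the same assumptions, a product of two factors gives the exact one-generation response of two-parent crossover for any number of loci.

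## 1 Introduction

Fisher's fundamental theorem suggests that one generation of proportionate selection raises the average fitness $W$ by about $V_A/W$, where $V_A$ is the additive genetic variance. When genes interact, this is only an approximation. Mühlenbein (1997) determined its error for populations in linkage equilibrium.

Two results of that paper are introduced as the main theorem. Theorem 9 expresses the error as a sum over genotypes, for any Mendelian recombination scheme. Theorem 13 expresses it for UMDA in terms of the current allele frequencies alone. We prove both at full strength. The principal simplification concerns Theorem 13. Theorem 9 already has a short proof, and there the gain is small.

The paper is organized as follows. Section 2 gives the definitions and discusses earlier work. Section 3 contains the complete proofs of the two equations and compares them with the known ones. Section 4 applies the same argument to two-parent recombination. The Appendix uses it to show that the response of UMDA is never negative. No proof relies on a cited result.

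Throughout, the population is infinite and haploid, each locus has finitely many alleles, selection is proportionate, and there is no mutation. Fitness values are nonnegative and do not depend on time, and their average is positive.

## 2 Response, average excess and additive variance

Let $x=(x_1,\dots,x_n)$ be a genotype, $f(x)$ its fitness and $p(x)$ its frequency in the current generation. The frequency of allele $v$ at locus $i$ is $p_i(v)$. We write $E[g]=\sum_x p(x)g(x)$ and $W=E[f]$. A prime marks the next generation, and $\Delta p=p'-p$. The response to selection is

$$R=\sum_x \Delta p(x)f(x). \tag{1}$$

The selected parents have the frequencies

$$p^s(x)=p(x)f(x)/W. \tag{2}$$

**Definition:** The population is in *linkage equilibrium*, or in *Robbins' proportions*, if $p(x)=\prod_i p_i(x_i)$.

Mendelian recombination copies each allele from a parent chosen without regard to genotype. Hence $p_i'=p_i^s$, and Theorem 1 uses no other property of it. UMDA is the scheme that draws all loci independently, so that $p'(x)=\prod_i p_i^s(x_i)$.

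The *average excess* $F_i(v)$ is the amount by which the average fitness of the carriers of allele $v$ at locus $i$ exceeds $W$. That is,

$$p_i(v)\bigl(W+F_i(v)\bigr)=\sum_{x\,|\,x_i=v}p(x)f(x). \tag{3}$$

If $p_i(v)=0$, then $F_i(v)$ may be given any value, because it always receives weight zero. We also regard $F_i$ as the function $x\mapsto F_i(x_i)$. In linkage equilibrium the *additive genetic variance* is

$$V_A=\sum_{i=1}^n\sum_v p_i(v)F_i(v)^2=\sum_{i=1}^n E[F_i^2]. \tag{4}$$

These are the quantities of Equations 50 and 51 in Mühlenbein (1997).

The ingredients of our argument are classical. The average excess, and its use as the relative growth rate of an allele, are due to Fisher (1930, 1941). Robertson (1966) and Price (1970) expressed the change of a mean under selection as a covariance with fitness. Price (1972) and Ewens (1989) explained that Fisher's theorem is exact for the additive part of fitness. Frank (2026) gives a concise derivation of this by least-squares regression.

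The closest earlier treatment of the full response of UMDA is the Taylor expansion of Mühlenbein (1997). It is connected with Wright's gradient equation for allele frequencies (see Mühlenbein & Mahnig, 2002). Expansions over sets of loci also occur in Barton and Turelli (2004). Livnat et al. (2014) describe the same dynamics for binary genes by Fourier coefficients.

## 3 The two exact response equations

Equation 3 can be read in three ways.

**Lemma:** *For every locus $i$,*

$$p_i^s(v)=p_i(v)\Bigl(1+\frac{F_i(v)}{W}\Bigr),\qquad E[F_i]=0,\qquad E[fF_i]=E[F_i^2]. \tag{5}$$

**Proof:** For the first identity, divide (3) by $W$. For the second, sum (3) over $v$. For the third, multiply (3) by $F_i(v)$, sum over $v$ and use the second. □

We begin with Theorem 9 of Mühlenbein (1997).

**Theorem 1** *Let the population be in linkage equilibrium. For any Mendelian recombination scheme,*

$$R=\frac{V_A}{W}+\sum_x\Delta p(x)\Bigl(f(x)-W-\sum_{i=1}^nF_i(x_i)\Bigr). \tag{6}$$

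**Proof:** Selection moves the mean of $F_i$ from $0$ to $E[fF_i]/W=E[F_i^2]/W$. Recombination leaves it there, since $F_i$ depends on one locus only. The mean of $W+\sum_iF_i$ therefore changes by $V_A/W$. Subtracting this from (1) gives (6). □

We come to the main equation. The second part of the next theorem is Theorem 13 of Mühlenbein (1997).

**Theorem 2** *Let the population be in linkage equilibrium. For UMDA,*

$$R=\frac{V_A}{W}+\sum_{|S|\ge2}E\Bigl[f\prod_{i\in S}\frac{F_i}{W}\Bigr], \tag{7}$$

*where $S$ runs over sets of loci. For binary genes, regard $W$ as a polynomial in the frequencies $q_i=p_i(1)$, and put $\partial_S=\prod_{i\in S}\partial/\partial q_i$. Then (7) reads*

$$R=\frac{V_A}{W}+\sum_{|S|\ge2}\Bigl(\prod_{i\in S}\frac{q_iF_i(1)}{W}\Bigr)\partial_SW. \tag{8}$$

**Proof:** By (5), $p'(x)=\prod_i p_i^s(x_i)=p(x)\prod_i(1+F_i(x_i)/W)$. The new average fitness is therefore

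$$W+R=E\Bigl[f\prod_{i=1}^n\Bigl(1+\frac{F_i}{W}\Bigr)\Bigr]. \tag{9}$$

Multiply out. The constant term is $W$, the terms with one locus add up to $\sum_iE[fF_i]/W=V_A/W$, and the others form the sum in (7).

For binary genes, $E[F_i]=0$ says that $p_i(v)F_i(v)=\pm q_iF_i(1)$, with the plus sign for $v=1$ and the minus sign for $v=0$. This sign equals $\partial p_i(v)/\partial q_i$. Hence

$$p(x)\prod_{i\in S}F_i(x_i)=\Bigl(\prod_{i\in S}q_iF_i(1)\Bigr)\partial_S\,p(x).$$

Inserting this into (7) gives (8). □

The original statement lists each set of $k$ loci in all $k!$ orders and divides by $k!$. It is thus identical to (8).

**Example:** Let $f(x)=x_1x_2$ and $q_1=q_2=1/2$. Then $W=1/4$, $F_i(1)=1/4$ and $V_A=1/8$. Equation 8 gives $R=1/2+1/4$. This is correct, since only the genotype $(1,1)$ is selected and the new average fitness is 1.

**Remark:** The earlier proof of (8) starts from the difference equation for the allele frequencies, which is the first identity in (5). It then takes three further steps:

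- It expands $W$ by the multivariate Taylor formula.
- It identifies $\partial W/\partial q_i$ with $F_i(1)-F_i(0)$.
- It shows by a separate computation that $\sum_i\Delta q_i\,\partial W/\partial q_i=V_A/W$.

With Wright's equation the last step can be rearranged, but one must still express both $\Delta q_i$ and $V_A$ through the gradient.

The proof of (7) needs none of these steps. The two expansions agree term by term, but in (9) the expansion is made before coordinates are chosen. The average excesses are never converted into derivatives and back, so $V_A$ appears directly in the form (4), and the number of alleles plays no role. Derivatives enter only to put the finished equation into the notation of (8).

The proof of Theorem 1 is the classical covariance argument cited in Section 2, applied to one locus at a time so that no regression is needed. We claim no new idea for it.

**Corollary:** *Let $f(x)=\sum_i g_i(x_i)$, and let the population be in linkage equilibrium. Then $R=V_A/W$ for any Mendelian recombination scheme.*

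**Proof:** Independence of the loci gives $F_i=g_i-E[g_i]$ on all alleles present. The sum in (6) therefore vanishes. □

For three loci and uniform crossover, this statement appears as a conjecture in Section 10 of Mühlenbein (1997).

## 4 The response equation for two-parent recombination

For two-parent recombination, Mühlenbein (1997, Theorem 11) evaluated the response explicitly for two symmetric loci by a long computation. The product argument replaces that computation and works for any number of loci. It uses one factor for each parent. An exact one-generation result for diploid populations starting in linkage equilibrium was given earlier by Nagylaki (1992), so our point here is the brevity of the derivation.

Two parents are drawn independently from $p^s$. Independently of them, a set $M$ of loci is drawn with probability $r(M)$. The child takes the loci in $M$ from the first parent and those in the complement $M^c$ from the second. Uniform crossover is the case $r(M)=2^{-n}$.

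Treating $M$ as a single locus, define its average excess $F_M$ by (3), with $F_\emptyset=0$. The Lemma applies to it unchanged. Let $C$ be the covariance of mid-parent fitness and offspring fitness when the parents are drawn from $p$, without selection.

**Theorem 3** *Let the population be in linkage equilibrium. For the crossover just described,*

$$R=\frac{2C}{W}+\frac1{W^2}\sum_M r(M)\,E[fF_MF_{M^c}]. \tag{10}$$

**Proof:** Fix $M$. As in (9), the average fitness of the children is

$$E\Bigl[f\Bigl(1+\frac{F_M}{W}\Bigr)\Bigl(1+\frac{F_{M^c}}{W}\Bigr)\Bigr]
=W+\frac{E[fF_M]+E[fF_{M^c}]}{W}+\frac{E[fF_MF_{M^c}]}{W^2}. \tag{11}$$

Without selection, linkage equilibrium implies that a child with first parent $x$ has expected fitness $W+F_M(x)$. So $E[fF_M]$ is the covariance of the fitness of the child with that of the first parent. Likewise $E[fF_{M^c}]$ is the covariance with that of the second. Without selection, parents and children have average fitness $W$ for every $M$. The sum of the two covariances, averaged over $M$, is therefore $2C$. Averaging (11) over $M$ gives (10). □

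Equation 10 holds for one generation only, since the children need not be in linkage equilibrium.

**Corollary:** *Consider two binary loci in linkage equilibrium and uniform crossover. Let $V$ be the variance of the fitness, $V_2=V-V_A$, and $\varepsilon=f(1,1)-f(1,0)-f(0,1)+f(0,0)$. Then*

$$R=\frac{V_A+\frac12V_2}{W}+\frac{q_1F_1(1)\,q_2F_2(1)}{2W^2}\,\varepsilon. \tag{12}$$

**Proof:** With probability $1/2$ both loci come from the same parent, and the response is $E[f^2]/W-W=V/W$. Otherwise they come from different parents, and the response is given by (8) with $\partial_{\{1,2\}}W=\varepsilon$. Take the average. □

Now suppose that $q_1=q_2=q$ and $f(0,1)=f(1,0)$. Put $d=qF_1(1)=-(1-q)F_1(0)$. Then $q(1-q)V_A/2=(1-q)d^2+qd^2=d^2$. The last term of (12) becomes $q(1-q)\,\varepsilon V_A/(4W^2)$, which gives Theorem 11 of Mühlenbein (1997).

## 5 Conclusion

Proportionate selection multiplies the frequency of each allele by $1+F_i/W$. In linkage equilibrium, UMDA multiplies the frequency of each genotype by the product of these factors. The exact response equation is this product multiplied out and averaged against the fitness, and Fisher's term $V_A/W$ is its linear part. With one factor per parent, the linear part is the covariance term $2C/W$. The product form depends on linkage equilibrium, so it does not give long-term predictions for two-parent recombination.

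## Appendix

Mühlenbein (1997, Theorem 10) deduced from an inequality of Baum and Eagon (1967) that the response of UMDA is nonnegative. Equation 9 gives this directly. The logarithmic estimate below is the familiar one from expectation maximization (Baum et al., 1970). It was applied to proportionate selection by Dayan and Hinton (1997) and by Akimoto and Ollivier (2013).

**Theorem 4** *Let the population be in linkage equilibrium. For UMDA, $R\ge0$, with equality only if no allele frequency changes.*

**Proof:** All sums are restricted to genotypes and alleles present after selection. For these, $L(x)=\prod_i p_i^s(x_i)/p_i(x_i)$ is positive and equals the product in (9). Using $u-1\ge\ln u\ge1-1/u$, we obtain

$$\frac RW=\sum_xp^s(x)\bigl(L(x)-1\bigr)\ \ge\ \sum_i\sum_vp_i^s(v)\ln\frac{p_i^s(v)}{p_i(v)}\ \ge\ \sum_i\sum_v\bigl(p_i^s(v)-p_i(v)\bigr)\ \ge\ 0.$$

The middle inequality is strict unless $p_i^s(v)=p_i(v)$ whenever $p_i^s(v)>0$. Both distributions sum to one, so this forces $p_i^s=p_i$. □
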